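# Sharp Approximation Thresholds of Bilinear Bandits from Action Space Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bilinear bandits with action spaces of dimension $\Theta(d)$ and a parameter matrix of unrestricted rank. Jang et al. (2021) obtained regret $\tilde O(d^{3/2}\sqrt T)$ and asked whether the true rate is this one or $d\sqrt T$. We show that both rates occur, on the two sides of a threshold in the fraction $\alpha$ of the optimal reward that the learner must earn.

Let one action space be the Euclidean ball. Let the other be an $\ell_p$ ball with $p>2$, or a product of many copies of any fixed centrally symmetric convex body. For fixed $\alpha\in(0,1]$ and large $d$, the minimax $\alpha$-regret is $\tilde\Theta(\min\{T,d\sqrt T\})$ if $\alpha<\omega$, and $\tilde\Theta(\min\{T,d^{3/2}\sqrt T\})$ if $\alpha>\omega$. We give an exact formula for $\omega\in(0,1)$ in terms of the support function of the action space.

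For two such non-Euclidean spaces we locate the transition within a factor logarithmic in its value. For two hypercubes it lies between $0.56$ and $0.6$. The lower bounds make no computational assumption.

## 1. Introduction

Consider a laboratory that pairs a compound with a treatment. The compound is assembled from many parts, each picked from a short list, and every experiment returns one noisy score. The laboratory may be content with a fixed fraction of the best score. How much learning does this concession save?

In the bilinear bandit model, the learner picks $x_t\in\mathcal X$ and $z_t\in\mathcal Z$ and observes

$$r_t=x_t^\top\Theta^*z_t+\eta_t .$$

The algorithm $\epsilon$-FALB of Jang et al. (2021) has regret $\tilde O(d^{3/2}\sqrt T)$ at every rank. Their lower bound, proved on two hypercubes, is $\Omega(d\sqrt T)$. Their Section 6 gives evidence for each rate: a signal-to-noise calculation favors the first, and adaptive methods on the Euclidean ball favor the second.

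Their analysis sees an action space only through its covering numbers. We identify a finer quantity, the *Gaussian ratio* $\omega$, which determines how far their bound can be improved. It measures how much best-response reward survives when a random parameter is replaced by a Gaussian with the same covariance.

**Table 1.** Ranges of $\alpha$ in which each rate is optimal up to logarithms, for $T\ge d^3$. Here $1/p+1/q=1$, $\gamma_q=(\mathbb E|g|^q)^{1/q}$ for a standard Gaussian $g$, and $w$ is the product of the two Gaussian ratios.

| Action spaces | $d\sqrt T$ | $d^{3/2}\sqrt T$ |
|---|---|---|
| Symmetric product space, Euclidean ball | $\alpha<\omega$ | $\alpha>\omega$ |
| $\ell_p$ ball ($p>2$), Euclidean ball | $\alpha<\gamma_q$ | $\alpha>\gamma_q$ |
| Two hypercubes | $\alpha\le0.56$ | $\alpha\ge0.6$ |
| Any two of the spaces above | $\alpha<w/(10\log_2(4/w))$ | $\alpha>w$ |

We make two contributions.

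- We prove that regret of order $d^{3/2}\sqrt T$ is unavoidable once $\alpha>w$. The main tool compares a bounded product prior with a Gaussian prior under adaptive noisy measurements.
- We give an algorithm with $\alpha$-regret $\tilde O(d\sqrt T)$ in the ranges of Table 1. It solves a semidefinite relaxation while playing only feasible actions.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 give the lower and upper bounds. Section 6 combines them and Section 7 lists what remains open. Technical proofs are in the appendix.

## 2. Related works

Jun et al. (2019) introduced low-rank bilinear bandits. Lu et al. (2021) and Jang et al. (2024) treat general matrix actions, and their lower bounds use that larger class of actions. For the stochastic bilinear model, the best published minimax lower bound we know is $\Omega(d\sqrt T)$. Blanchard et al. (2026) determine the regret of adversarial bandit PCA, where the matrix changes over time.

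Lattimore & Hao (2021) and Huang et al. (2021) show that adaptivity helps on Euclidean balls. The latter build on the noisy power method (Hardt & Price, 2014), which is also our starting point. Maiti et al. (2026) study which linear action sets benefit from adaptivity. Simchowitz et al. (2018) prove query lower bounds by tracking correlation with a planted vector. Hiding a Boolean vector in a random subspace is a known source of computational hardness (Bandeira et al., 2020; Ghosh et al., 2020). We use this construction with general planted laws and prove an information-theoretic bound.

Our constants have counterparts in approximation algorithms. The ratio $\sqrt{2/\pi}$ comes from Nesterov (1998). Briët et al. (2017) and Bhattiprolu et al. (2019) derive NP-hardness thresholds, including $\gamma_q$, from Gaussian comparisons like ours. For two hypercubes we use Grothendieck's inequality as Alon & Naor (2006) do, together with the diagonal shift of Davie (1984) and Reeds (1991). See Jones & Malavolta (2026) and Saha et al. (2026) for recent progress on Grothendieck's constant. Our general two-sided rounding follows the factorization argument of Pisier (1980).

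## 3. Problem definition

Let $\mathcal K=-\mathcal K$ be a convex body inside the Euclidean unit ball of $\mathbb R^m$. Write $\|\cdot\|_{\mathcal K}$ for its norm and $h(y)=\max_{x\in\mathcal K}\langle x,y\rangle$ for its support function. For $2\le p\le\infty$, the **block action space** $\mathcal X\subset(\mathbb R^m)^N$ is the unit ball of

$$\|x\|_{\mathcal X}=\Big(\frac1N\sum_{a=1}^N\|\sqrt N x_a\|_{\mathcal K}^p\Big)^{1/p}.$$

It lies in the Euclidean unit ball and contains $c\{\pm1/\sqrt{mN}\}^{mN}$ for some $c=c(\mathcal K)>0$.

We call $\mathcal X$ **standard** if $p=\infty$ or $\mathcal K$ is the Euclidean unit ball. The first case gives all product spaces $\mathcal K^N/\sqrt N$. The second includes all scaled $\ell_p$ balls with $p\ge2$.

With $1/p+1/q=1$, the **Gaussian ratio** of $\mathcal X$ is

$$\omega=\inf_Y\frac{(\mathbb E\,h(G_Y)^q)^{1/q}}{(\mathbb E\,h(Y)^q)^{1/q}}. \tag{1}$$

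Here $Y$ ranges over nonzero, symmetric, finitely supported random vectors in $\mathbb R^m$, and $G_Y$ is the centered Gaussian with the covariance of $Y$.

Taking $Y=\pm y$ gives $\omega\le\gamma_q$. Equality holds for $m=1$, because $q\le2$. Thus the hypercube has $\omega=\sqrt{2/\pi}$. Also $\omega\ge\sqrt{2/(\pi m)}$. Indeed, if $b$ is the Lipschitz constant of $h\circ\operatorname{Cov}(Y)^{1/2}$, the numerator is at least $b\sqrt{2/\pi}$ and the denominator is at most $b\sqrt m$.

Let $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Z\subset\mathbb R^{d_2}$ be block action spaces with the same $N$ and with ratios $\omega_1,\omega_2$. The bodies and exponents stay fixed as $N$ grows, so $d=\max(d_1,d_2)=\Theta(N)$. The noise is independent standard Gaussian. With $\mathrm{OPT}=\max_{x,z}x^\top\Theta^*z$, the minimax $\alpha$-regret (Kakade et al., 2009) is

$$\mathfrak R^\alpha_T=\inf_{\text{learner}}\ \sup_{\|\Theta^*\|\le1}\ \mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}-x_t^\top\Theta^*z_t\big).$$

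Ordinary regret is the case $\alpha=1$.

All results also hold for compact action sets with these convex hulls, such as $\{\pm1/\sqrt d\}^d$. The optimum is unchanged, and a point of the hull can be played by randomizing. This only adds bounded noise, and our upper bounds need only sub-Gaussian noise.

**Notations.** An unmarked $\|\cdot\|$ is the Euclidean or operator norm. The letter $g$ denotes a standard Gaussian vector. Constants $c,C$ never depend on $N$ or $T$. The tilde hides powers of $\log(2dT)$.

## 4. Main lower bound

**Theorem 4.1.** *Let $\mathcal X,\mathcal Z$ be block action spaces and let $\omega_1\omega_2<\alpha\le1$. There are $c>0$ and $N_0$, depending on $\alpha$, the bodies and the exponents, such that for all $N\ge N_0$ and $T\ge1$,*

$$\mathfrak R_T^\alpha\ge c\min\{T,d^{3/2}\sqrt T\}.$$

*For two hypercubes the same holds for every $\alpha\in[0.6,1]$.*

### 4.1. Reason for hiding the optimum among Gaussian directions

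A power method quickly finds an isolated large singular direction. We therefore place the useful direction among $\Theta(N)$ Gaussian directions of the same strength.

Call a law *admissible* if it is symmetric and finitely supported, with identity covariance. Fix an admissible law $\pi$ on $\mathbb R^{m_0}$ and an integer $L\ge2$. Split the $N$ blocks into $L$ groups whose sizes differ by at most one, with coordinate projections $P_1,\dots,P_L$.

Draw $u\sim\pi^{\otimes N}$. Independently, draw standard Gaussian matrices $G$ of size $m_0N\times\lceil N/L\rceil$ and $W$ of size $m_0N\times m_0N$. Put $U=[u,G]$ and

$$M=\frac1N\Big(UU^\top-\sum_{l=1}^LP_lUU^\top P_l\Big)+\frac{W}{L\sqrt N}. \tag{2}$$

Removing the diagonal groups makes $M$ affine in each group of $u$. The matrix $W$ limits the precision that repeated measurements can reach.

**Proposition 4.2.** *For every $\pi,L$ and $\delta>0$ there are $c>0$ and $N_0$ with the following property. A learner adaptively chooses $x_t,z_t$ in the Euclidean unit ball and observes $x_t^\top Mz_t+\sigma\eta_t$. If $N\ge N_0$ and $T/\sigma^2\le cN^3$, then*

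$$\mathbb E\,\frac1T\sum_{t=1}^T\big(\langle x_t,u\rangle^2+\langle z_t,u\rangle^2\big)\le\delta N .$$

### 4.2. Comparison with a Gaussian prior

If $u$ were Gaussian, rotational symmetry would make correlation with $u$ exponentially unlikely. The next lemma transfers this to the prior $\pi$.

**Lemma 4.3.** *Let $\pi$ be admissible and $K\ge1$. There are $\theta\in(0,1)$ and $C$, depending only on $\pi$ and $K$, with the following property.*

*Consider finitely many observations $\langle a_t,u\rangle+\eta_t$, where $a_t$ is a function of the earlier observations, and put $Q=\sum_ta_ta_t^\top$. Let $0<\lambda\le1$. Let $B$ be an event determined by the observations, on which $Q\preceq KI$ and $\operatorname{tr}Q^2\le\lambda^3N$. Then*

$$\mathbb P_{u\sim\pi^{\otimes N}}(B)\le e^{C\lambda^2N}\;\mathbb P_{u\sim\mathcal N(0,I)}(B)^\theta .$$

Reaching normalized correlation $s$ has probability $e^{-cs^2N}$ under the Gaussian prior. Lemma 4.3 will cost only a factor $e^{Cs^{8/3}N}$, which is negligible in comparison for small $s$. Appendix A proves the lemma and Appendix B proves the proposition.

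### 4.3. Regret analysis

We use the Chevet–Gordon inequality (Gordon, 1985). If $G$ is a standard Gaussian matrix with $k$ columns and $\mathcal S$ lies in the ball of radius $b$, then

$$\mathbb E\sup_{v\in\mathcal S}\|G^\top v\|\le\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle+b\sqrt k. \tag{3}$$

By Gaussian concentration, the supremum exceeds its mean by $bt$ with probability at most $e^{-t^2/2}$.

*Proof of the first part of Theorem 4.1.* Fix $\delta\in(0,1)$. For $i=1,2$, choose $Y_i$ within $\delta$ of the infimum in (1), scaled so that the denominator is $1$. Write $Y_i=B_i\zeta_i$, where $B_i=\operatorname{Cov}(Y_i)^{1/2}$ and $\zeta_i$ is admissible. If $B_i$ is singular, complete $\zeta_i$ with independent signs in its kernel.

Let $\pi$ be the law of the independent pair $(\zeta_1,\zeta_2)$. Pad $B_i$ with zero columns so that it acts on this pair. For actions $x,z$, put $\bar x=(I_N\otimes B_1)^\top x$ and $\bar z=(I_N\otimes B_2)^\top z$. Define $\Theta^*$ by

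$$x^\top\Theta^*z=\epsilon\,\bar x^\top M\bar z,\qquad \epsilon=c_0\min\{1,N^{3/2}/\sqrt T\}.$$

The support function of $\mathcal X$ is $y\mapsto\sqrt N\,(N^{-1}\sum_ah(y_a)^q)^{1/q}$. The following statements, and their analogues for $\mathcal Z$, hold with probability $1-o(1)$. The constant $C$ does not depend on $L$.

- By (3) applied to unit balls, $\|M\|\le C$ and $\|M-(uu^\top+GG^\top)/N\|\le C/L$.
- By (3) and Jensen's inequality, $\max_{x\in\mathcal X}\|G^\top\bar x\|\le(\omega_1+\delta+C/\sqrt L)\sqrt N$.
- A maximizer $x_u$ of $\langle\bar x,u\rangle$ has $\langle\bar x_u,u\rangle\ge(1-\delta)\sqrt N$, by the law of large numbers. It is independent of $G$, so $\|G^\top\bar x_u\|^2\le CN/L$.

Take $L$ large and then $c_0$ small. On this event $\|\Theta^*\|\le1$ and $\mathrm{OPT}\ge\epsilon(1-3\delta)$. Moreover, every pair of actions satisfies

$$x^\top\Theta^*z\le\epsilon\Big(\omega_1\omega_2+4\delta+\frac{\langle\bar x,u\rangle^2+\langle\bar z,u\rangle^2}{N}\Big). \tag{4}$$

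Let $b=\max_i\|B_i\|$. A reward divided by $\epsilon b^2$ is an observation in Proposition 4.2, with queries $\bar x/b,\bar z/b$ and $\sigma=1/(\epsilon b^2)$. For small $c_0$, the time average of the fraction in (4) therefore has expectation at most $\delta$.

Condition the prior on the event above. This at most doubles that expectation. The average $\alpha$-regret is then at least $\epsilon T(\alpha-\omega_1\omega_2-9\delta)$, and a small $\delta$ finishes the proof. ∎

### 4.4. Extension for two hypercubes

Here $\omega_1\omega_2=2/\pi\approx0.637$. The Davie–Reeds shift gives a smaller constant.

*Proof of the second part of Theorem 4.1.* Let $\pi$ be uniform on $\{\pm1\}$ and take $\Theta^*=\epsilon(M-I/5)$. The shift is known, so Proposition 4.2 still applies. Playing $x=z=u/\sqrt N$ shows that $\mathrm{OPT}\ge\epsilon(4/5-C/L)$ with probability $1-o(1)$.

The form $x^\top(GG^\top/N-I/5)z$ is maximized at a pair of vertices. Suppose they agree in a fraction $\tau$ of the coordinates, and put $v=(x+z)/2$. Then $x^\top z=2\tau-1$ and $x^\top GG^\top z\le\|G^\top v\|^2$.

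Let $\varphi$ be the Gaussian density and define $y\in[0,\infty]$ by $\mathbb P(|g_1|>y)=\tau$. For $\tau>0$, the sum of the $\tau N$ largest $|g_j|$ has mean at most

$$N\big(y\tau+\mathbb E(|g_1|-y)_+\big)=2N\varphi(y).$$

Apply (3) with a union bound over $\tau$. With probability $1-o(1)$, the form is at most $\sup_yV(y)+C/\sqrt L$, where

$$V(y)=4\varphi(y)^2-\tfrac15\big(2\,\mathbb P(|g_1|>y)-1\big).$$

Since $V'(y)=8\varphi(y)(1/10-y\varphi(y))$, the function rises, falls, and then rises to $1/5$. Its local maximum is at $y\approx0.2592$, with value about $0.4771$. Hence $\sup V<0.478<0.6\cdot4/5$. Take $L$ large and conclude as in Section 4.3. ∎

## 5. Algorithm below the threshold

Let $K_G$ be the real Grothendieck constant. Krivine (1977) proved $K_G<1.7823$, so $1/K_G>0.56$.

**Theorem 5.1.** *Let $\mathcal X,\mathcal Z$ be standard block action spaces, and let $\alpha>0$ satisfy one of the following conditions.*

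1. *$\mathcal Z$ is the Euclidean ball and $\alpha<\omega_1$.*
2. *$\alpha<w/(10\log_2(4/w))$, where $w=\omega_1\omega_2$.*
3. *Both spaces are hypercubes and $\alpha<1/K_G$.*

*Then $\mathfrak R_T^\alpha\le Cd\sqrt T\log^8(2dT)$, where $C$ depends on $\alpha$, the bodies and the exponents.*

### 5.1. Relaxing the action space

Let $\mathcal E=\{A\succeq0:x^\top Ax\le1\text{ for all }x\in\mathcal K\}$. This set is compact and contains $I$. For $X\succeq0$ with diagonal blocks $X_{aa}$, put

$$\sigma_a^2=N\max_{A\in\mathcal E}\langle A,X_{aa}\rangle,\qquad \bar\Omega(X)=\Big(\frac1N\sum_a\sigma_a^p\Big)^{2/p}.$$

The function $\bar\Omega$ is monotone, convex and homogeneous, and $\bar\Omega(xx^\top)=\|x\|_{\mathcal X}^2$. We use the same notation on the side of $\mathcal Z$.

Call a random pair $(x,z)$ *relaxed* if $\bar\Omega(\mathbb Exx^\top)\le1$ and $\bar\Omega(\mathbb Ezz^\top)\le1$. The Gaussian ratio also governs the rounding of such pairs.

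**Lemma 5.2.** *Let $\xi\sim\mathcal N(0,X)$ with $\bar\Omega(X)\le1$. On a possibly larger Gaussian space there is $\hat x$ with $\mathbb E\|\hat x\|_{\mathcal X}^2\le1$ whose degree-one Hermite component is $\omega_1\xi$. In particular, $\mathbb E\hat x\hat x^\top\succeq\omega_1^2X$.*

**Lemma 5.3.** *Let $(x,z)$ be relaxed and $\kappa=w/(10\log_2(4/w))$. Then $\kappa\,\mathbb Exz^\top$ lies in the convex hull of $\{x'z'^\top:x'\in\mathcal X,z'\in\mathcal Z\}$. For two hypercubes one may take $\kappa=1/K_G$.*

Both lemmas are proved in Appendix D.

### 5.2. A power method with feasible queries

A power iterate can lie far outside the action space, and scaling it down magnifies the noise. We instead damp overloaded blocks, using an $\ell_r$ potential as in online load balancing (Awerbuch et al., 1995).

Fix a small $\delta>0$.

- If $p=\infty$, let $A_1=I,\dots,A_J$ be a $\delta$-net of $\mathcal E$ in operator norm, consisting of nonzero matrices. Set $r=\lceil\log(2NJ)/\delta\rceil$.
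- Otherwise $\mathcal K$ is the Euclidean ball. Set $J=1$, $A_1=I$ and $r=p/2$.

Define the *load*

$$\Omega(X)=\Big(\frac1{NJ}\sum_{a,j}\big(N\langle A_j,X_{aa}\rangle\big)^r\Big)^{1/r}.$$

In both cases $\Omega\le\bar\Omega\le(1+3\delta)\Omega$.

Even indices belong to $\mathcal X$, with $M_i=\Theta^*$. Odd indices belong to $\mathcal Z$, with $M_i=\Theta^{*\top}$. For $\varepsilon,\beta\in(0,1]$, let the integer $\Lambda$ be a sufficiently large constant multiple of $\log(2d/(\varepsilon\beta))$, rounded up. Put

$$\nu=\frac{\varepsilon}{\Lambda^3\sqrt d},\qquad n=2\Lambda\lceil\Lambda/\delta^2\rceil.$$

To estimate $\Theta^*v$ when $\|v\|_{\mathcal Z}\le\Lambda^2$, play $z=v/\Lambda^2$. Let $x$ cycle through the rows of a Hadamard matrix of order in $[d_1,2d_1)$, truncated to $d_1$ columns and scaled by $c/\sqrt{d_1}$. After $O(\Lambda^5d/\nu^2)$ rounds, the least squares error is sub-Gaussian with variance proxy $\nu^2/\Lambda$ in every unit direction. Products with $\Theta^{*\top}$ are estimated in the same way. The algorithm aborts if a query is out of range.

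**Algorithm 1: Load-capped power method**

Initialize $S_{-1}$ and $S_0$ as multiples of the identity with load $\Lambda^2/\delta$. For each stage $i=1,\dots,n$:

1. Make $\Lambda$ fresh runs. Each starts at $v_0=0$ and alternately computes $f_l=\widehat{M_lv_{l-1}}+\nu g_l$ for $l\le i$ and $v_l=D_lf_l$ for $l<i$. The $g_l$ are independent standard Gaussian vectors.
2. Let $\hat F_i$ be the block-diagonal part of the average of $f_if_i^\top$ over these runs.
3. Choose a block-diagonal $D_i$ maximizing $\operatorname{tr}(D\hat F_i)$ subject to $\Omega(S_{i-2}+D\hat F_iD^\top)\le\Omega(S_{i-2})+1$.
4. Set $Y_i=D_i\hat F_iD_i^\top$ and $S_i=S_{i-2}+Y_i$.
5. In each run set $v_i=D_if_i$, and store $v_i,v_{i-1}$ as a pair $(x,z)$.

Return the uniform law on the stored pairs, with both vectors divided by $1+C_0\delta$ for a large absolute constant $C_0$.

**Proposition 5.4.** *Algorithm 1 uses $O(\Lambda^{16}d^2/\varepsilon^2)$ rounds. If $\mathrm{OPT}\ge\varepsilon$, then with probability at least $1-\beta$ its output is relaxed and satisfies $\mathbb E\,x^\top\Theta^*z\ge(1-O(\delta))\mathrm{OPT}$.*

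Here and below, $O(\delta)$ hides an absolute constant. The proof is in Appendix C.

### 5.3. Regret analysis

*Proof of Theorem 5.1.* Take $\beta=1/T$ and $\varepsilon=Cd\log^8(2dT)/\sqrt T$. Choose $C$ so that all exploration below takes at most $\delta T$ rounds. If $\mathrm{OPT}<\varepsilon$, every learner has $\alpha$-regret at most $2T\varepsilon$. So assume $\mathrm{OPT}\ge\varepsilon$ and run Algorithm 1.

In cases 2 and 3, play the mixture from Lemma 5.3 for the remaining rounds. Its mean reward is at least $(\kappa-O(\delta))\mathrm{OPT}$.

In case 1, let $X=\mathbb Exx^\top$. Cauchy–Schwarz gives

$$\langle X,\Theta^*\Theta^{*\top}\rangle\ge(1-O(\delta))\mathrm{OPT}^2.$$

Take $\hat x$ from Lemma 5.2, reweight its law by $\|\hat x\|_{\mathcal X}^2$, and set $x'=\hat x/\|\hat x\|_{\mathcal X}$. Then $x'\in\mathcal X$ and $\mathbb Ex'x'^\top\succeq\omega_1^2X$. Since $\|\Theta^{*\top}x'\|\le\mathrm{OPT}$, each sample has probability at least $\delta$ of satisfying

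$$\|\Theta^{*\top}x'\|^2\ge(\omega_1^2-O(\delta))\mathrm{OPT}^2.$$

Draw $\Lambda$ samples and estimate each product as in Section 5.2. Commit to the sample with the longest estimate, and take the direction of that estimate as $z$. Except with probability $\beta$, some sample satisfies the last display and every error is at most $\delta\varepsilon$. The mean reward is then at least $(\omega_1-O(\sqrt\delta))\mathrm{OPT}$.

In every case, a small enough $\delta$ makes the surplus over $\alpha\,\mathrm{OPT}$ pay for the exploration. Failures contribute $O(1)$ to the expected regret. ∎

## 6. Discussion on the lower bound

Below the threshold, the rate $d\sqrt T$ is optimal by a standard argument.

**Proposition 6.1.** *For block action spaces and fixed $\alpha\in(0,1]$, we have $\mathfrak R^\alpha_T\ge c\min\{T,d\sqrt T\}$.*

*Proof.* Take $\Theta^*=\epsilon u\mathbf 1^\top/\sqrt{d_1d_2}$ with $u$ uniform on $\{\pm1\}^{d_1}$. Then $\mathrm{OPT}\ge c_1\epsilon$. The mean reward has the form $\epsilon\langle a_t,u\rangle/\sqrt{d_1}$ with $\|a_t\|\le1$.

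For any history $\mathcal H$, independence and comparison with $u_j=0$ bound the mutual information:

$$I(u_j;\mathcal H)\le I(u_j;\mathcal H\mid u_{-j})\le\frac{\epsilon^2}{2d_1}\mathbb E\sum_ta_{tj}^2 .$$

Pinsker's inequality gives $\mathbb E\|\mathbb E[u\mid\mathcal H]\|^2\le\epsilon^2T/d_1$. Each round therefore earns at most $\epsilon^2\sqrt T/d_1$ in expectation. Take $\epsilon=\min\{1,\alpha c_1d_1/(2\sqrt T)\}$. ∎

Theorem 4.6 of Jang et al. (2021) gives expected regret $\tilde O(d^{3/2}\sqrt T)$ for any action sets in the unit balls. This also bounds $\alpha$-regret, since $\mathrm{OPT}\ge0$. Combining the bounds proves Table 1 and the following statement.

**Corollary 6.2.** *Let $\mathcal X$ be standard and let $\mathcal Z$ be the Euclidean ball. For fixed $\alpha$, large $N$ and every $T$,*

$$\mathfrak R_T^\alpha=\begin{cases}\tilde\Theta(\min\{T,d\sqrt T\}),&0<\alpha<\omega_1,\\[2pt] \tilde\Theta(\min\{T,d^{3/2}\sqrt T\}),&\omega_1<\alpha\le1.\end{cases}$$

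For ordinary regret, only ellipsoids can escape the lower bound.

**Corollary 6.3.** *Let $\mathcal X,\mathcal Z$ be block action spaces that are not both ellipsoids. For large $N$ and every $T$, we have $\mathfrak R^1_T=\tilde\Theta(\min\{T,d^{3/2}\sqrt T\})$. Thus $\epsilon$-FALB is optimal on them up to logarithms.*

*Proof.* It suffices to show that $\omega=1$ forces an ellipsoid. Since $\omega\le\gamma_q$, it forces $p=q=2$. Taking $Y$ uniform on $\pm\sqrt2y,\pm\sqrt2y'$ in (1) gives

$$h(y)^2+h(y')^2\le\mathbb E\,h(g_1y+g_2y')^2 .$$

The right side is invariant under rotations of the pair $(y,y')$, and it equals the average of the left side over these rotations. By continuity, equality holds for every rotation. Rotation by $45^\circ$ gives the parallelogram law, so $\mathcal K$ is an ellipsoid. ∎

**Remark 1.** The threshold can be arbitrarily small. Suppose each block is chosen from $\{\pm e_1,\dots,\pm e_m\}$. Taking $Y$ uniform on this set gives

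$$\sqrt{2/(\pi m)}\le\omega\le\sqrt{2\log(2m)/m}.$$

**Remark 2.** The matrices in Theorem 4.1 have rank proportional to $d$. The theorem concerns the unrestricted-rank setting of $\epsilon$-FALB and makes no claim for bounded rank.

## 7. Conclusion

When a symmetric product space or an $\ell_p$ ball with $p>2$ is paired with the Euclidean ball, one number decides whether the bound of $\epsilon$-FALB can be polynomially improved. Above the Gaussian ratio it cannot. Below it, a factor $\sqrt d$ can be saved, and no more, up to logarithms.

We have not determined the regret at the critical value, or the exact transition when both spaces are non-Euclidean. For two hypercubes, it is open whether the transition occurs at $1/K_G$. We also make no claim about running time.

# Appendix

## A. Proof of Lemma 4.3

Constants here depend only on $\pi$ and $K$. Let $R$ bound the norm on the support of $\pi$. Write $\mathbb P_\pi$ and $\mathbb P_{\mathcal N}$ for the two laws of the observations.

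Let $V_t=\sum_{j\le t}a_ja_j^\top$. Both restrictions on $Q$ pass to every $V_t$. We may therefore replace all queries by zero from the first one that would violate a restriction. This does not affect $B$, so we assume that the restrictions always hold.

**Splitting the measurements.** Put

$$a_t'=\sqrt2\,\lambda(\lambda I+V_t)^{-1}a_t,\qquad a_t''=\sqrt2\,a_t-a_t'.$$

Observe both $r_t'=\langle a_t',u\rangle+\eta_t'$ and $r_t''=\langle a_t'',u\rangle+\eta_t''$, with independent standard noises. The original observation is recovered as $(r_t'+r_t'')/\sqrt2$, so it suffices to treat this richer experiment.

Let $Q',Q''$ be the two design matrices. By the Sherman–Morrison formula,

$$(\lambda I+V_t)^{-1}a_ta_t^\top(\lambda I+V_t)^{-1}\preceq(\lambda I+V_{t-1})^{-1}-(\lambda I+V_t)^{-1}.$$

Summing gives $Q'\preceq2\lambda I$, and hence $Q''\preceq4Q+2Q'\preceq8KI$. Since $(v/(\lambda+v))^2\le v/\lambda$ for $v\ge0$,

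$$\operatorname{tr}Q''\le\frac2\lambda\sum_ta_t^\top V_ta_t\le\frac2\lambda\operatorname{tr}Q^2\le2\lambda^2N. \tag{5}$$

At the end, append the rows of $(2\lambda I-Q')^{1/2}$ as further primed queries. The primed design matrix is now exactly $2\lambda I$.

Let $b=\sum a_t'r_t'$ and $b''=\sum a_t''r_t''$. The exponential martingale gives $\mathbb E[e^{\langle v,b-2\lambda u\rangle}\mid u]=e^{\lambda\|v\|^2}$ for all $v$. Thus

$$b=2\lambda u+\sqrt{2\lambda}\,g, \tag{6}$$

with $g$ independent of $u$. The likelihood is proportional to

$$e^{\langle b,u\rangle-\lambda\|u\|^2}\ell(u),\qquad \ell(u)=e^{\langle b'',u\rangle-u^\top Q''u/2}.$$

**The product factor.** For $y\in\mathbb R^{m_0}$, define

$$\psi(y)=\log\frac{\mathbb E_{\zeta\sim\pi}\,e^{\langle y,\zeta\rangle-\lambda\|\zeta\|^2}}{\mathbb E\,e^{\langle y,g\rangle-\lambda\|g\|^2}},\qquad \chi(y)=\min\{\|y\|^4,\|y\|^2\}.$$

We claim that

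$$|\psi(y)|+\|\nabla\psi(y)\|^2\le C(\lambda^2+\chi(y)). \tag{7}$$

The function $\psi$ is smooth in $(y,\lambda)$ and even in $y$, and the two laws have equal covariance. For $\|y\|\le1$, Taylor expansion therefore gives

$$|\psi|\le C(\|y\|^4+\lambda\|y\|^2+\lambda^2),\qquad\|\nabla\psi\|\le C(\|y\|^3+\lambda).$$

For $\|y\|>1$, boundedness of $\pi$ gives $|\psi|\le C\|y\|^2$ and $\|\nabla\psi\|\le R+\|y\|$. This proves (7).

Tilt the two priors by $e^{\langle b,u\rangle-\lambda\|u\|^2}$. This gives product measures $\pi_b$ and $\mathcal N_b$, with means $\mu$ and $\mu_0$. We have $(\mu-\mu_0)_a=\nabla\psi(b_a)$, and

$$F:=\frac{d\mathbb P_\pi}{d\mathbb P_{\mathcal N}}=e^{\sum_a\psi(b_a)}\,\frac{\pi_b(\ell)}{\mathcal N_b(\ell)}.$$

**The remaining factor.** Put $S(v)=b''-Q''v$. The covariance of $\mathcal N_b$ is at most $I$, so Jensen's inequality gives

$$\mathcal N_b(\ell)\ge\ell(\mu_0)e^{-\operatorname{tr}Q''/2}.$$

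Concavity of $\log\ell$ gives $\ell(v)\le\ell(\mu_0)e^{\langle S(\mu_0),v-\mu_0\rangle}$. Applying Hoeffding's lemma to $\pi_b$, we obtain

$$\log\frac{\pi_b(\ell)}{\mathcal N_b(\ell)}\le C\big(\|S(\mu_0)\|^2+\|\mu-\mu_0\|^2+\operatorname{tr}Q''\big). \tag{8}$$

Let $\rho\propto\ell\,\pi_b$ be the posterior under $\mathbb P_\pi$, with mean $\bar u$. For $u$ in its support, the conditional law of block $a$ given $u_{-a}$ is the corresponding factor of $\pi_b$, tilted by

$$v\mapsto\exp\Big(\langle S(u)_a,v-u_a\rangle-\tfrac12(v-u_a)^\top Q''_{aa}(v-u_a)\Big).$$

The exponent oscillates by at most $2R\|S(u)_a\|+2R^2\|Q''_{aa}\|$ on the support. The tilt changes the law by at most this amount in total variation, and the mean by at most $2R$ times this amount. Averaging over $\rho$ and summing the squares gives

$$\|\bar u-\mu\|^2\le C\big(\rho(\|S\|^2)+\operatorname{tr}Q''\big).$$

Also $S(\mu_0)=\rho(S)+Q''(\bar u-\mu_0)$. Together with (5), (7) and (8), this yields

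$$\log F\le C\Big(\lambda^2N+\sum_a\chi(b_a)+\rho(\|S\|^2)\Big). \tag{9}$$

**Exponential moments.** By (6), the blocks $b_a$ are independent under $\mathbb P_\pi$, and $\|b_a\|\le C\sqrt\lambda(1+\|g_a\|)$. For a small constant $c$,

$$\mathbb E_\pi e^{c\chi(b_a)}\le1+c\,\mathbb E_\pi\big[\|b_a\|^4e^{c\|b_a\|^2}\big]\le e^{C\lambda^2}.$$

At the true parameter, $S(u)=\sum a_t''\eta_t''$. Integrating its exponential martingale against a standard Gaussian, as in Abbasi-Yadkori et al. (2011), gives

$$\mathbb E_\pi\Big[\det(I+Q'')^{-1/2}e^{S(u)^\top(I+Q'')^{-1}S(u)/2}\Big]=1.$$

By (5) and $Q''\preceq8KI$, this implies $\mathbb E_\pi e^{\|S(u)\|^2/(18K)}\le e^{\lambda^2N}$. Conditional Jensen gives the same bound with $\rho(\|S\|^2)$ in place of $\|S(u)\|^2$.

Cauchy–Schwarz and (9) now give $\mathbb E_\pi F^\tau\le e^{C\lambda^2N}$ for a constant $\tau>0$. Finally, Hölder's inequality gives

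$$\mathbb P_\pi(B)=\mathbb E_{\mathcal N}[F\mathbf 1_B]\le(\mathbb E_\pi F^\tau)^{1/(1+\tau)}\,\mathbb P_{\mathcal N}(B)^{\tau/(1+\tau)}.\qquad∎$$

## B. Proof of Proposition 4.2

Condition on the learner's random seed. We may assume that $N^2$ divides $T$. Otherwise, repeat every query $N^2$ times with noise variance $N^2\sigma^2$ and show the learner the averages. This leaves $T/\sigma^2$ unchanged.

Constants below depend only on $\pi$ and $L$. Fix a small $s>0$, assume $T/\sigma^2\le s^8N^3$, and take $N$ large in terms of $s$.

**Tracking the queried directions.** Define

$$\Sigma_t=\frac1T\sum_{i\le t}\sum_lP_l(x_ix_i^\top+z_iz_i^\top)P_l,\qquad \Pi_t=I-(I+s^4N\Sigma_t)^{-1}.$$

Then $\operatorname{tr}\Sigma_t\le2$, $0\preceq\Pi_t\preceq I$, and $\Pi_t$ commutes with every $P_l$. Checking eigenvalues gives

$$\operatorname{tr}\Pi_t\le2s^4N,\qquad\Sigma_t\preceq3\Pi_t,\qquad(I-\Pi_t)\Sigma_t(I-\Pi_t)\preceq\frac{I}{s^4N}. \tag{10}$$

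By Cauchy–Schwarz over the groups, every vector $v$ satisfies

$$\frac1T\sum_{i\le t}\big(\langle x_i,v\rangle^2+\langle z_i,v\rangle^2\big)\le L\,v^\top\Sigma_tv. \tag{11}$$

Put $\Phi_t=\|\Pi_tu\|/\sqrt N$. Since $\|u\|\le C\sqrt N$, we have $\Phi_t\le C$, and the time average in the proposition is at most $CN\Phi_T$. It suffices to prove $\mathbb P(\Phi_T>s)=o(1)$.

By the resolvent identity, $\Phi_t$ changes by at most $C/N$ between consecutive multiples of $T/N^2$. If $\Phi_T>s$, one of these $N^2$ times has $\Phi_t\in[s,2s]$. Fix such a grid time $t$, discard the later observations, and write $\Pi=\Pi_t$. We show that this event is exponentially unlikely.

**An observable event.** Append the observation $y=\Pi^{1/2}u+g$, and let

$$B=\Big\{\tfrac34s\le\|\Pi^{1/2}y\|/\sqrt N\le\tfrac94s\Big\}.$$

Let $\mathbb P_l$ be the law in which the first $l$ groups of $u$ are standard Gaussian and the others keep their prior. Under every $\mathbb P_l$, Gaussian concentration and (10) show that

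$$\mathcal G=\{\|\Pi^{1/2}g\|\le s\sqrt N/4,\ \|u\|\le C\sqrt N\}$$

fails with probability at most $2e^{-cs^2N}$. On $\mathcal G$, the event $\Phi_t\in[s,2s]$ implies $B$, and $B$ implies $\Phi_t\in[s/2,3s]$.

**The Gaussian endpoint.** Under $\mathbb P_L$, the matrix $U$ is standard Gaussian, and $\Pi$ depends on $U$ only through $UU^\top$. Hence $(\Pi,u)$ has the law of $(\Pi,Ue)$, where $e$ is an independent uniform unit vector of dimension at least $N/L$.

Except with probability $e^{-N}$, we have $\|U\|\le C\sqrt N$. In that case $e\mapsto\|\Pi Ue\|/\sqrt N$ is $C$-Lipschitz, and its mean is at most $Cs^2$ by (10). Concentration on the sphere gives

$$\mathbb P_L(B)\le Ce^{-cs^2N}. \tag{12}$$

**Replacing one group.** Fix $l$, and condition on $G$ and $v=(I-P_l)u$. Up to a known term,

$$M=J_v(P_lu)+\frac{W}{L\sqrt N},\qquad J_v(f)=\frac{fv^\top+vf^\top}{N}.$$

Let $\mathcal A$ map a matrix $Z$ to $(x_i^\top Zz_i)_{i\le t}$, and put $\Gamma=\sigma^2I+\mathcal A\mathcal A^*/(L^2N)$. Multiply the observations by the inverse of the lower triangular Cholesky factor of $\Gamma$.

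Row $i$ of this inverse depends only on the first $i$ queries. Given $u$ and $G$, it subtracts the conditional mean of the current noise, including the part due to $W$, and divides by the conditional standard deviation. The resulting noises are independent standard Gaussians. Including $y$, we obtain an experiment of the kind in Lemma 4.3 for $P_lu$, with

$$f^\top Qf=\|\Gamma^{-1/2}\mathcal AJ_v(f)\|^2+f^\top\Pi f.$$

We have $\Gamma\succeq\sigma^2I$ and $\mathcal A^*\Gamma^{-1}\mathcal A\preceq L^2NI$. So for any split $v=v_1+v_2$,

$$f^\top Qf\le\frac2{\sigma^2}\|\mathcal AJ_{v_1}(f)\|^2+\frac{8L^2\|v_2\|^2}{N}\|f\|^2+f^\top\Pi f. \tag{13}$$

Let $B_l=B\cap\{\|v\|\le C\sqrt N,\ \|\Pi v\|\le3s\sqrt N\}$. Given $v$, this event is determined by the observations. It contains $B\cap\mathcal G$, because $\Pi$ commutes with $P_l$.

On $B_l$, taking $v_1=0$ in (13) gives $Q\preceq KI$, with $K$ independent of $s$. Next take $v_1=(I-\Pi)v$. By (10) and (11), the first quadratic form on the right of (13) has trace at most

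$$\frac4{\sigma^2N^2}\sum_{i\le t}\big(\langle x_i,v_1\rangle^2+\langle z_i,v_1\rangle^2\big)\le\frac{4LT}{\sigma^2N^2}\cdot\frac{\|v\|^2}{s^4N}\le Cs^4N.$$

Thus $Q\preceq Cs^2I+Q_1$, where $Q_1\succeq0$ and $\operatorname{tr}Q_1\le Cs^4N$. It follows that

$$\operatorname{tr}Q^2\le Cs^2\operatorname{tr}Q+K\operatorname{tr}Q_1\le Cs^4N.$$

Apply Lemma 4.3 to $B_l$ with $\lambda=Cs^{4/3}$. Averaging over the conditioning with Jensen's inequality gives

$$\mathbb P_{l-1}(B)\le e^{Cs^{8/3}N}\,\mathbb P_l(B)^\theta+2e^{-cs^2N}.$$

None of $L,\theta,c,C$ depends on $s$. For small $s$, applying this inequality $L$ times from (12) gives $\mathbb P_0(B)\le C'e^{-c's^2N}$. A union bound over the $N^2$ grid times completes the proof. ∎

## C. Proof of Proposition 5.4

The key fact is that increasing the damping over time cannot destroy the growth of a power iteration.

**Lemma C.1.** *Let $H_0,\dots,H_k\succ0$ act on alternating sides, with $H_i\preceq H_{i+2}$. Suppose $v^\top H_iv\le1$ on the action space of side $i$. Let $M_i\in\{\Theta^*,\Theta^{*\top}\}$ map side $i-1$ to side $i$. Then*

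$$\big\|H_k^{-1/2}M_kH_{k-1}^{-1}\cdots H_1^{-1}M_1H_0^{-1/2}\big\|\ge\mathrm{OPT}^k.$$

*Proof.* Assume $\mathrm{OPT}>0$. Let $v_k$ be the member of an optimal pair on side $k$. Going backward, set $v_{i-1}=H_{i-1}^{-1}M_i^\top v_i$ and $s_i=\|H_i^{1/2}v_i\|$. Then $s_k\le1$. Pairing with the other optimal action shows that $s_{k-1}\ge\mathrm{OPT}$.

For $0<i<k$, the identity $M_{i+1}=M_i^\top$ gives

$$s_i^2=v_{i+1}^\top M_{i+1}v_i=v_{i+1}^\top H_{i-1}v_{i-1}\le s_{i+1}s_{i-1}.$$

The last step uses Cauchy–Schwarz and $H_{i-1}\preceq H_{i+1}$. Every ratio $s_{i-1}/s_i$ is therefore at least $\mathrm{OPT}$. The transpose of the product maps $H_k^{1/2}v_k$ to $H_0^{1/2}v_0$, which proves the claim. ∎

Algorithm 1 estimates at most $n^2\Lambda=O(\Lambda^5)$ products. Each takes $O(\Lambda^{11}d^2/\varepsilon^2)$ rounds, which gives the stated count. Below, $C$ may depend on $\delta$ and the spaces, but not on $\Lambda$.

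**The form of the update.** Let $H_i=\nabla\Omega(S_i)$. Its block $a$ is

$$\frac1J\sum_j\Big(\frac{N\langle A_j,(S_i)_{aa}\rangle}{\Omega(S_i)}\Big)^{r-1}A_j\succ0.$$

Thus $\Omega(S_i)^{r-1}H_i$ is nondecreasing on each side. Hölder's inequality gives $\langle H_i,X\rangle\le\Omega(X)$ for $X\succeq0$. In particular $v^\top H_iv\le1$ on the action space. Averaging over the cube it contains gives $\|H_i\|\le Cd$.

Almost surely $\hat F_i\succ0$, so step 3 is a convex program with a compact feasible set and a strictly feasible point. Its optimality conditions give a tight constraint and $\hat F_i=\lambda_iH_iD_i\hat F_i$ for some $\lambda_i>0$. Hence

$$D_i=(\lambda_iH_i)^{-1},\qquad\operatorname{tr}(D_i\hat F_i)=\lambda_i\langle H_i,Y_i\rangle\ge\lambda_i. \tag{14}$$

The inequality follows from convexity and $\Omega(S_i)-\Omega(S_{i-2})=1$. Also $\Omega(Y_i)\le\Omega(S_i)\le C\Lambda^2$.

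**Controlling the noise.** For the analysis, answer out-of-range queries exactly instead of aborting. We will see that no such query occurs on the good event.

Let $f_l^\circ,v_l^\circ$ be the iterates obtained from the same $g_l$ and $D_l$ with exact products. Given the earlier stages, $f_l^\circ$ is centered Gaussian. Let $F_l\succeq\nu^2I$ be the block-diagonal part of its covariance. This matrix is the same in all stages $i\ge l$.

If $e_j$ denotes the error of the $j$-th product in a run, then

$$f_l^\circ=\nu\sum_{j\le l}T_{lj}g_j,\qquad f_l-f_l^\circ=\sum_{j\le l}T_{lj}e_j,$$

where the matrices $T_{lj}$ are fixed before the stage. For any fixed $y$, the martingale sum $\langle y,f_l-f_l^\circ\rangle$ is therefore sub-Gaussian with proxy $\operatorname{Var}\langle y,f_l^\circ\rangle/\Lambda$.

By Gaussian and sub-Gaussian tail bounds, the following hold in every stage and step.

- In every run, each block of $F_l^{-1/2}(f_l-f_l^\circ)$ has norm at most $\delta$.
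- For each block of $F_l^{-1/2}f_l^\circ$, the empirical second moment over the $\Lambda$ runs is within $\delta$ of $I$.
- In every run, $\|e_l\|\le\nu\sqrt d$ and $\|g_l\|\le\sqrt{\Lambda d}$.

The total failure probability is at most $Cd\Lambda^5e^{-\Lambda/C}\le\beta$.

On this event, the block-diagonal empirical second moment of $f_l$ lies between $(1-2\delta)^2F_l$ and $(1+2\delta)^2F_l$ in every stage. In particular this holds for $\hat F_l$. So $D_lF_lD_l$, and the block-diagonal empirical second moment of $v_l$ in any stage, are at most $(1+O(\delta))Y_l$.

Each single iterate then satisfies $\bar\Omega(v_lv_l^\top)\le C\Lambda^3\le\Lambda^4$. Every query is therefore in range.

**Feasibility.** Each index occurs in the stored pairs of at most two stages. Before the final rescaling, the second moment on either side has load at most

$$(1+O(\delta))\frac2n\Big(\frac{\Lambda^2}\delta+\frac n2\Big)\le1+O(\delta).$$

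The output is therefore relaxed.

**Value.** Divide the stages into windows of length $\Lambda$. In a window $[i_0,i_1]$, put

$$\tilde H_i=(\Omega(S_i)/\Omega^*)^{r-1}H_i,$$

where $\Omega^*$ is the largest load on the same side within the window. These matrices satisfy the assumptions of Lemma C.1. Since $r\le\Lambda$ and every load is at least $\Lambda^2/\delta$, each scalar factor lies in $[e^{-\delta},1]$.

The ideal iterate $v_{i_1}^\circ$ of a fresh run contains the independent summand

$$\nu D_{i_1}M_{i_1}\cdots M_{i_0+1}D_{i_0}g_{i_0}.$$

It also satisfies $\mathbb E\|H_{i_1}^{1/2}v_{i_1}^\circ\|^2\le2\Omega(Y_{i_1})\le\Lambda^4$. Lemma C.1, (14) and $\|H_{i_0}\|\le Cd$ give

$$\Lambda^2\ge\frac{\nu}{C\sqrt d}\cdot\frac{e^{-\delta\Lambda}\,\mathrm{OPT}^{\Lambda-1}}{\prod_{i=i_0}^{i_1}\lambda_i}.$$

By the choice of $\Lambda$ and since $\mathrm{OPT}\le1$, the geometric mean of the $\lambda_i$ in each window is at least $e^{-2\delta}\mathrm{OPT}$. Their arithmetic mean over all stages is at least as large.

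Finally, by (14), the average of $v_i^\top f_i$ in stage $i$ is at least $\lambda_i$. Replacing $f_i$ by $M_iv_{i-1}$ changes this average by at most $2\Lambda^2\nu\sqrt{\Lambda d}\le\delta\varepsilon$. Averaging over the stages proves the proposition. ∎

## D. Proofs of the rounding lemmas

*Proof of Lemma 5.2.* First let $\Sigma\succeq0$ be an $m\times m$ matrix with $\langle A,\Sigma\rangle\le1$ for all $A\in\mathcal E$. We claim that there is $\phi:\mathbb R^m\to\mathbb R^m$ with

$$\big\|\,\|\phi(g)\|_{\mathcal K}\big\|_{L^p}\le1,\qquad\mathbb E\,\phi(g)g^\top=\omega_1\Sigma^{1/2}. \tag{15}$$

By the separation theorem, $\Sigma\preceq\Sigma':=\mathbb Exx^\top$ for some symmetric, finitely supported $x\in\mathcal K$. The vector $\Sigma^{1/2}(\Sigma')^+x$ has covariance at most $I$. Add an independent symmetric, finitely supported vector to obtain an admissible $\zeta$. Then $\mathbb Ex\zeta^\top=\Sigma^{1/2}$.

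For every matrix $B$, definition (1) gives

$$(\mathbb E\,h(Bg)^q)^{1/q}\ge\omega_1\mathbb E\,h(B\zeta)\ge\omega_1\mathbb E\langle x,B\zeta\rangle=\langle B,\omega_1\Sigma^{1/2}\rangle.$$

The left side is the support function of the set of matrices $\mathbb E\phi(g)g^\top$ with $\phi$ satisfying the first condition in (15). This set is convex, and it is compact by weak compactness in $L^2$. It therefore contains $\omega_1\Sigma^{1/2}$, which proves the claim.

Now write $\xi_a=X_{aa}^{1/2}g_a$, where the $g_a$ are jointly Gaussian and each is standard. Apply the claim to $NX_{aa}/\sigma_a^2$ and set $\hat x_a=\sigma_a\phi_a(g_a)/\sqrt N$. Set $\hat x_a=0$ if $\sigma_a=0$. Since $p\ge2$, we have $\mathbb E\|\hat x\|_{\mathcal X}^2\le\bar\Omega(X)\le1$.

The difference $\hat x_a-\omega_1\xi_a$ is a function of $g_a$ that is uncorrelated with $g_a$. It is therefore uncorrelated with every variable jointly Gaussian with $g_a$. This identifies the degree-one component. ∎

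*Proof of Lemma 5.3.* For a matrix $\Theta$, let $\mathrm{SDP}$ be the maximum of $\mathbb Ex^\top\Theta z$ over relaxed pairs. By separation, it suffices to prove $\mathrm{OPT}\ge\kappa\,\mathrm{SDP}$ for every $\Theta$. For two hypercubes, this inequality with $\kappa=1/K_G$ is Grothendieck's inequality.

In general, take a maximizing pair that is jointly Gaussian, and apply Lemma 5.2 on both sides. Write the results as functions $\hat x(g),\hat z(g)$ of one Gaussian vector, with Hermite components $\hat x^{(i)},\hat z^{(i)}$. For an independent copy $g'$ and $|t|\le1$, Mehler's formula gives

$$P(t):=\mathbb E\,\hat x(g)^\top\Theta\,\hat z\big(tg+\sqrt{1-t^2}\,g'\big)=\sum_{i\ge0}c_it^i,\qquad c_i=\mathbb E\,\hat x^{(i)\top}\Theta\hat z^{(i)}.$$

We have $|P(t)|\le\mathrm{OPT}$ and $c_1=w\,\mathrm{SDP}$. By orthogonality of the components and by monotonicity and convexity of $\bar\Omega$, each pair $(\pm\hat x^{(i)},\hat z^{(i)})$ is relaxed. Hence $|c_i|\le\mathrm{SDP}$.

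Bernstein's inequality bounds the derivative at zero of a polynomial of degree $j$ by $2j$ times its maximum modulus on $[-1/2,1/2]$. Applying it to the truncation of $P$ gives

$$w\,\mathrm{SDP}\le2j\,(\mathrm{OPT}+2^{-j}\mathrm{SDP}).$$

Take $j=\lceil2\log_2(4/w)\rceil$. Then $2j2^{-j}\le w/2$ and $4j\le10\log_2(4/w)$, so $\mathrm{OPT}\ge\kappa\,\mathrm{SDP}$. ∎
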